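# THE COMPLEXITY OF STOCHASTIC NONSMOOTH NONCONVEX OPTIMIZATION AT EVERY NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum methods find a $(\delta,\epsilon)$-Goldstein stationary point of a $G$-Lipschitz function with initial gap $\Delta$ from $\mathcal O(\Delta G^2\delta^{-1}\epsilon^{-3})$ stochastic gradients. This rate is called optimal, yet it does not improve when the gradients become more accurate. We show that, with noise level $\sigma$ in dimension $d$, the minimax complexity is

$$\tilde\Theta\left(\frac{\Delta}{\delta\epsilon}\min\left\{\frac{G^2}{\epsilon^2},\ \frac{\sigma^2}{\epsilon^2}+\frac{d\sigma}{\epsilon}+\frac{\sqrt d\,G}{\epsilon}\right\}\right).$$

The second branch is attained by a heavy-ball method that stores two vectors and uses a biased coin to decide which one to update. The lower bound holds for all randomized algorithms with gradient access and every $0<\sigma\le G$, provided that $d\gtrsim\log(G/\epsilon)$ and $\delta\epsilon\lesssim\Delta\le G\delta$. The term $d\sigma/\epsilon$ shows that noise and nonsmoothness together can cost polynomially more than the sum of their separate costs.

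## 1 INTRODUCTION

We study the problem

$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],\tag{1}$$

where $f$ is Lipschitz but need not be smooth or convex, and the algorithm sees stochastic gradients $\hat g(w;z)$. The standard method is SGD with momentum (SGDM):

$$m_t=(1-\beta)m_{t-1}+\beta\hat g(w_t;z_t),\qquad w_{t+1}=w_t-\eta m_t.\tag{2}$$

Online-to-nonconvex conversion (O2NC) gives randomized variants of (2) with complexity $\mathcal O(\Delta G^2\delta^{-1}\epsilon^{-3})$ [5; 19]. The recent paper [1], our starting point, obtains the same leading rate for (2) itself on weakly convex functions, under a relaxed stationarity criterion.

### 1.1 Motivation

Theorem 1 of [1] bounds the squared stationarity measure by $8\Delta/(\eta T)+12\beta G^2$. The second term is the same whether $\hat g$ comes from one sample or from the whole distribution. The theory is therefore silent about low noise, although experiments find the largest benefits of momentum at large batch sizes [16]. In smooth convex optimization, by contrast, momentum yields a statistical term plus an accelerated deterministic term [11].

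Two known results concern the noiseless case.

- **High dimension.** Kornowski [9] proved that zero-respecting algorithms need $\Omega(\Delta G^2\delta^{-1}\epsilon^{-3})$ exact gradients, in a dimension as large as this bound.
- **Low dimension.** Davis et al. [6] gave a cutting-plane method that uses $\tilde{\mathcal O}(d\Delta G\delta^{-1}\epsilon^{-2})$ exact gradients and function values.

Neither says when the noise level can replace the Lipschitz constant, or what replacing it costs. We answer both questions.

### 1.2 Our contribution

Write

$$\Psi:=\frac{\sigma^2}{\epsilon^2}+\frac{d\sigma}{\epsilon}+\frac{\sqrt d\,G}{\epsilon}.$$

- **A momentum method that benefits from low noise.** Algorithm 1 uses $\tilde{\mathcal O}(\Psi\Delta/(\delta\epsilon))$ stochastic gradients on every Lipschitz function (Theorem 1 and Corollary 1). It needs no function values, and each iteration costs $\mathcal O(d)$ operations.
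- **A matching lower bound.** Each term of $\Psi$ is necessary for every randomized algorithm, up to the ceiling $G^2/\epsilon^2$ (Theorem 2).
- **The minimax rate.** Together these results determine the complexity in all six parameters, up to logarithms, in the range stated in the abstract (Corollary 2).

## 2 PRELIMINARIES

### 2.1 Notation and definitions

Norms are Euclidean, and $\mathbb B_\delta(w)$ is the closed ball of radius $\delta$ around $w$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors. The Clarke subdifferential is $\partial f$, and $\partial_\delta f(w):=\operatorname{conv}\bigcup_{v\in\mathbb B_\delta(w)}\partial f(v)$.

### 2.2 The stationarity criterion

**Definition 1.** *A point $w$ is $(\delta,\epsilon)$-Goldstein stationary if $\operatorname{dist}(0,\partial_\delta f(w))\le\epsilon$.*

This is the criterion of [18]. It implies the relaxed $L_2$ criterion of [1].

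### 2.3 Key assumptions

**Assumption 1** (Objective). *The function $f$ is $G$-Lipschitz and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Oracle). *The map $\hat g$ is measurable and $\|\hat g\|\le G$. Its mean $g(w):=\mathbb E\,\hat g(w;Z)$ equals $\nabla f(w)$ for almost every $w$.*

**Assumption 3** (Noise level). *For every $w$, $\mathbb E\exp(\|\hat g(w;Z)-g(w)\|^2/\sigma^2)\le e$. The case $\sigma=0$ means $\hat g=g$.*

Assumption 3 implies that the variance is at most $\sigma^2$. The oracle in [1] satisfies Assumption 2, and it satisfies Assumption 3 with some $\sigma\le2G$.

**Definition 2.** *The minimax complexity $\mathfrak T$ is the least $N$ for which some randomized algorithm with $N$ oracle calls returns a $(\delta,\epsilon)$-Goldstein stationary point with probability at least $3/4$ on every instance satisfying Assumptions 1–3. A call at $w$ returns $\hat g(w;z)$ for a fresh sample $z$.*

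## 3 ALGORITHM AND ANALYSIS

### 3.1 Momentum with a biased coin

Given a budget $T\ge5$, put $L=5\log T$ and $D=d+L$. Define

$$\operatorname{sp}(a)=\tfrac1L\log\big(1+e^{L(a-1/2)}\big),\qquad \phi(a)=a-\operatorname{sp}(a)+\operatorname{sp}(-a).$$

The function $\phi$ is a smooth version of clipping to $[-\frac12,\frac12]$. It is odd, increasing and $1$-Lipschitz, and $|\phi|\le\frac12$.

> **Algorithm 1: SGDM with a biased coin**
>
> **Input:** $T,\eta,\beta$. Draw independent $w_0\sim\mathcal N(0,\eta^2I)$ and $m_0\sim\mathcal N(0,I)$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. If $\|m_t\|^2>16D$, **reset**: keep $w_{t+1}=w_t$ and draw $m_{t+1}\sim\mathcal N(0,I)$.
> 2. Otherwise draw independent $z_t,z_t'\sim\mathcal D$ and $\theta_t\sim\mathrm{Exp}(1)$.
>    - With probability $\frac12\big(1+\phi(\beta\langle\hat g(w_t;z_t),m_t\rangle)\big)$, **move**: $w_{t+1}=w_t-\theta_t\eta m_t$ and $m_{t+1}=m_t$.
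>    - With the remaining probability, **kick**: $w_{t+1}=w_t$ and $m_{t+1}=m_t+\theta_t\beta\hat g(w_t;z_t')$.
>
> **Output:** $w_S$, with $S$ uniform on $\{0,\dots,T-1\}$.

The coin favors a move when the current direction leads downhill, and a kick when it leads uphill. Resets take the place of the damping factor in (2).

To see the purpose of the coin, consider the energy $\frac\beta\eta f(w)+\frac12\|m\|^2$. With a fair coin, each iteration can add order $\beta^2G^2$ to it. With the biased coin, this addition is bounded by the growth in entropy of $(w_t,m_t)$. Apart from resets, that growth is $\mathcal O(d\log T)$ over the whole run. Only the noise contribution $\beta^2\sigma^2$ accumulates linearly.

### 3.2 Results under a general noise level

The following theorem is proved in Appendix B.1.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\beta\sqrt L\,(3G+40\sigma\sqrt D)\le1$. The number $\mathcal R$ of resets satisfies*

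$$\mathbb E\mathcal R\le\frac{\beta\Delta}{3\eta D}+\frac{T\beta^2\sigma^2}{3D}+L.\tag{3}$$

*For every integer $K\ge1000$, with probability at least $0.94-(K+1)(\mathbb E\mathcal R+1)/T$,*

$$\operatorname{dist}\big(0,\partial_{8\eta K\sqrt D}f(w_S)\big)\le\frac{64\sqrt D}{\beta K}+\frac{80\sigma}{\sqrt K}.$$

Tuning the parameters gives the complexity bound (Appendix B.2).

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\epsilon\le G$. Set*

$$K=\left\lceil\Big(\frac{400\sigma}{\epsilon}\Big)^2+\frac{128\sqrt L\,(3G\sqrt D+40\sigma D)}{\epsilon}\right\rceil,\qquad\beta=\frac{128\sqrt D}{\epsilon K},\qquad\eta=\frac{\delta}{8K\sqrt D}.$$

*If $T\ge20K\big(\frac{342\Delta}{\delta\epsilon}+L+1\big)$, then $w_S$ is $(\delta,\epsilon)$-Goldstein stationary with probability at least $3/4$. Thus $\tilde{\mathcal O}\big((1+\frac{\Delta}{\delta\epsilon})\Psi\big)$ oracle calls suffice.*

**Remark 1.** Averaging $b$ samples at one point replaces $\sigma$ by $C\sigma/\sqrt b$ in Assumption 3 [8]. Up to logarithms, the iteration bound therefore falls in proportion to $1/b$ for all

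$$b\lesssim\min\left\{\frac{\sigma^2}{\sqrt d\,G\epsilon},\ \frac{\sigma^2}{d^2\epsilon^2}\right\}.$$

A bound in terms of $G^2$ gives no such speedup.

### 3.3 Lower bound analysis

The next theorem is proved in Appendix B.3.

**Theorem 2.** *Suppose $0<\sigma\le G$, $C\delta\epsilon\le\Delta\le G\delta$ and $d\ge C\log(G/\epsilon)$. Then*

$$\mathfrak T\ge\frac{c}{\log(G/\epsilon)}\cdot\frac{\Delta}{\delta\epsilon}\cdot\min\left\{\frac{G^2}{\epsilon^2},\Psi\right\}.$$

*The bound holds even for infinitely differentiable functions with bounded Hessian and additive noise of norm at most $\sigma$.*

For $\Delta\ge\delta\epsilon$, O2NC [5] achieves $\mathbb E\operatorname{dist}(0,\partial_\delta f(w))\le\epsilon/4$ with $\mathcal O(\Delta G^2\delta^{-1}\epsilon^{-3})$ calls. Combining this fact, Markov's inequality, Corollary 1 and Theorem 2 gives the main result.

**Corollary 2.** *Under the conditions of Theorem 2,*

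$$\mathfrak T=\tilde\Theta\left(\frac{\Delta}{\delta\epsilon}\min\left\{\frac{G^2}{\epsilon^2},\ \frac{\sigma^2}{\epsilon^2}+\frac{d\sigma}{\epsilon}+\frac{\sqrt d\,G}{\epsilon}\right\}\right).$$

**Remark 2.** Take $G=\Delta=\delta=1$, $d=\epsilon^{-1}$ and $\sigma=\epsilon^{1/4}$. The statistical term and the noiseless term each contribute $\epsilon^{-5/2}$, and the dimension-free bound is $\epsilon^{-3}$. The true complexity is $\tilde\Theta(\epsilon^{-11/4})$.

**Remark 3.** The mixed term arises as follows. Fine ripples of slope $A$ can hide a descent direction, so that averaging needs $A^2/\epsilon^2$ gradients. To avoid creating stationary points, the ripples must be flat along that direction. This reveals the direction through one coordinate of the gradient, but with noise in that coordinate the revelation takes $d^2\sigma^2/A^2$ queries. The two costs agree at $A^2=d\sigma\epsilon$.

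**Remark 4.** The hard functions are $\rho$-weakly convex for a finite but very large $\rho$. On weakly convex problems, Theorem 2 therefore limits bounds that are uniform in $\rho$.

### 3.4 Comparison with prior results

| Result | Objective | Oracle | Cost per unit of $\Delta/(\delta\epsilon)$ |
|---|---|---|---|
| SGDM [1], relaxed criterion | $\rho$-weakly convex | stochastic gradients | $\mathcal O(G^2/\epsilon^2)$ plus a term in $\rho$ |
| O2NC [5] | Lipschitz | stochastic gradients | $\mathcal O(G^2/\epsilon^2)$ |
| Cutting planes [6] | Lipschitz | exact gradients and values | $\tilde{\mathcal O}(dG/\epsilon)$ |
| Lower bound [9], zero-respecting | Lipschitz, high dimension | exact gradients and values | $\Omega(G^2/\epsilon^2)$ |
| Corollary 2 | Lipschitz | gradients with noise $\sigma$ | $\tilde\Theta(\min\{G^2/\epsilon^2,\Psi\})$ |

*Table 1: Oracle complexity of Goldstein stationarity.*

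- **Optimality of the dimension-free rate.** In the range of Theorem 2, and ignoring logarithms, the rate of [1; 5] is optimal exactly when $\sigma\gtrsim G$, or $d\gtrsim G^2/\epsilon^2$, or $d\sigma\gtrsim G^2/\epsilon$.
- **Scope of the lower bounds.** Theorem 2 covers all randomized algorithms and much smaller dimensions than [9]. The result of [9] covers exact function values and a wider range of $\Delta$.

## 4 FURTHER RELATED WORK

Finite-time guarantees for Goldstein stationarity began with Zhang et al. [18]. For convex problems, Marsden et al. [13] obtain a statistical term plus a dimension-dependent term when the noise is isotropic.

The algorithm combines several known ideas. Exponential step lengths come from Zhang and Cutkosky [19]. Switching rates that preserve a Gibbs measure are the basis of piecewise deterministic samplers [2; 14], and their exact simulation from stochastic gradients appears in [2]. Our change of measure follows the time-reversal argument of Crooks [4]. Momentum resets are used for acceleration in [7; 12].

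The lower bound follows the hidden-path approach of [3; 17]. Lemma 6 is the classical lamination construction [15], and hiding structure at a scale the algorithm cannot locate is in the spirit of [10].

## 5 CONCLUSION

We determined how the complexity of stochastic nonsmooth nonconvex optimization depends jointly on noise and dimension. Wherever the dimension-free rate can be improved in the range of Theorem 2, a two-vector momentum method achieves the full improvement, up to logarithms.

**Open questions.** The lower bound does not cover $\Delta>G\delta$, exactly zero noise, function values, or reuse of a sample at several points. The upper bound uses light-tailed noise and modifies (2). We do not know how much of the gain unmodified SGDM retains.

## A PRELIMINARY LEMMAS

The lemmas stated here are proved in Appendix C.

### A.1 Two key lemmas for the algorithm

Let $s=(w,m)$ be the current state and $s'$ the next one. Define

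$$a(s)=\beta\langle g(w),m\rangle,\qquad\hat a(s)=\beta\langle\hat g(w;Z),m\rangle,\qquad\alpha=\mathbb E_Z\,\phi(\hat a),\qquad r=a-\alpha,$$

$$H(s)=\tfrac\beta\eta f(w)+\tfrac12\|m\|^2,\qquad\tilde H=H+r.$$

The function $r$ is odd in $m$. Since $L\ge8$, the hypothesis of Theorem 1 gives $|r|\le\beta G\|m\|\le\|m\|/8$.

A move follows the path $s(u)=(w-u\eta m,m)$ for $0\le u\le\theta$. A kick follows $s(u)=(w,m+u\beta\hat g(w;z'))$. When there is no reset, these have probabilities $(1\pm\alpha(s))/2$, and the choice is independent of $(\theta,z')$.

Let $\varphi_j$ be the density of $\mathcal N(0,jI)$. Assign each step the weight

$$W=\begin{cases}-\int_0^\theta\alpha(s(u))\,du&\text{for a move},\\ \int_0^\theta\alpha(s(u))\,du&\text{for a kick},\\ \log\dfrac{\varphi_2(m)}{T\varphi_1(m')}&\text{for a reset}.\end{cases}$$

**Lemma 1.** *For every measurable $q\ge0$,*

$$\int\mathbb E_s[e^Wq(s')]\,ds\le(1+1/T)\int q(s)\,ds.$$

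**Lemma 2.** *Under the hypotheses of Theorem 1, for almost every $s$,*

$$\mathbb E_s[\tilde H(s')-\tilde H(s)-W]\le\begin{cases}\beta^2\sigma^2+1/T&\text{if }\|m\|^2\le16D,\\-3D&\text{otherwise}.\end{cases}$$

### A.2 The hard instances

Fix $\Lambda\ge C$, a noise scale $0<\varsigma\le\Lambda$, and integers $1\le B\le c\Lambda$ and $C\log\Lambda\le n\le c\Lambda^2$. Let $M=1000$, and let $\delta_0$ be a sufficiently small absolute constant. "Near $x$" means on $\mathbb B_{5\delta_0}(x)$.

By Hoeffding's inequality and a union bound, there are disjoint codebooks $\mathcal V_0,\dots,\mathcal V_B\subset\{\pm n^{-1/2}\}^n$ of a common size $J\ge e^{cn}\ge\Lambda^{10}$ such that any two distinct codewords satisfy $|\langle v,v'\rangle|\le1/101$. Draw $v_k$ uniformly from $\mathcal V_k$, independently for each $k$.

**The base function.** In $\mathbb R^{n+1}$, with points $x=(x^0,y)$, set

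$$u_k=(1,\,100v_{k-1}+v_k),\qquad p_1=0,\qquad p_{k+1}=p_k+Mu_k.$$

For $1\le k\le B+1$, define local coordinates $(\tau_k,q_k)$ by

$$x=p_k+\tau_k(1,100v_{k-1})+(0,q_k),$$

and put $\omega_k=\|q_k\|-3\tau_k$. These quantities involve only $v_0,\dots,v_{k-1}$. Let $\psi_0=200|x^0|+\|y\|$ and, for $1\le k\le B$,

$$\psi_k=\max\Big\{\|q_k-\tau_kv_k\|+\tfrac{M-\tau_k}4,\ \ \tfrac{\tau_k-M}4,\ \ 5\|q_k\|-10\tau_k+M,\ \ \Lambda(\omega_k-2)\Big\}.\tag{4}$$

Each $\psi_k$ is convex and nonnegative, and vanishes at $p_{k+1}$. Define

$$F=\min_{0\le k\le B}(\psi_k-3Mk).$$

Piece $k$ is *active* where it attains this minimum. Geometrically, $F$ is a chain of conical valleys, each starting at the lowest point of the previous one. We use three families of sets:

$$V_k=\{\|q_k\|\le4\tau_k+8\},$$

$$X_k=V_{k+1}\cup\{\tau_k>0,\ \|q_k-\tau_kv_k\|\le\tfrac23\tau_k\},\qquad U_k=\{\omega_k\le1\}\setminus X_k.$$

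The set $V_k$ contains valley $k$, and $X_k$ is its exit. The gradient will be masked on $U_k\subset V_k$.

**Lemma 3.** *The function $F$ is $C\Lambda$-Lipschitz, and $-3MB\le F\le\psi_0$. For $1\le k\le B$:*

*(a) If $x\notin V_k$, piece $k$ is inactive near $x$.*

*(b) If $\omega_k(x)>1$, then $\psi_k$ does not depend on $v_k$ near $x$.*

*(c) For fixed $x,v_0,\dots,v_{k-1}$, at most two values of $v_k$ give $x\in X_k$.*

*(d) Near any point of $U_k$, only piece $k$ is active, and almost everywhere $\|\nabla F\|\le C$ and $\langle\nabla F,u_k\rangle\le-\frac14$.*

*(e) If $x\notin X_B$, some unit vector $u$ satisfies $\langle\nabla F,u\rangle\le-c$ almost everywhere near $x$.*

**The ideal oracle.** Let $\bar F$ be a mollification of $F$ of radius $\delta_0$. Append one more coordinate, on which $\bar F$ and all the sets above do not depend. We attach to each $x\in\mathbb R^{n+2}$ a finite set $E(x)$ and a law $\pi_x$ on it with mean $\nabla\bar F(x)$.

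Outside $\bigcup_kU_k$, take $E(x)=\{\nabla\bar F(x)\}$. For $x\in U_k$, write $\nabla\bar F(x)=(g,0)$ and $\mu=-\frac14-\langle g,u_k\rangle$, so that $0\le\mu\le C$. Given $A$ and $\varpi$, use the following vectors, where $\mathbf e_0,\dots,\mathbf e_n$ is the standard basis.

| Vector | Probability |
|---|---|
| $h_{i,\pm}=(\pm A\mathbf e_i,\ -\frac14\mp Au_{k,i})$ | $\varpi+\max\{\pm g_i,0\}/A$ |
| $h_*=(0,\ -\frac14-\Lambda)$ | $\mu/\Lambda$ |
| $h_\circ=(0,\ -\frac14)$ | the remainder |

Their mean is $(g,0)$, and each satisfies

$$\langle h,(u_k,1)\rangle\le-\tfrac14.\tag{5}$$

There are three designs.

- **Design I** ignores the table and takes $E(x)=\{\nabla\bar F(x)\}$ everywhere.
- **Design II**, used only if $\varsigma\ge C$, takes $A=\min\{\Lambda,\sqrt{n\varsigma}\}$ and $\varpi=1/(4n+4)$.
- **Design III** takes $A=\Lambda$ and $\varpi=0$.

Since $\|g\|_1\le C\sqrt n$, the parameter restrictions give $\|g\|_1/A+\mu/\Lambda\le1/8$. The probabilities are therefore valid. All vectors have norm at most $C\Lambda$.

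At the first query of a point $x$, the *ideal oracle* draws $h\sim\pi_x$ and stores it. Every query of $x$ returns $h+\zeta$ with a fresh centered Gaussian $\zeta$. The coordinates of $\zeta$ are independent. The last has variance $\varsigma^2$, and each other has variance $\varsigma^2/(n+1)$.

**Lemma 4.** *Let $K_0$ be $c\varsigma^2$, $c\min\{n\varsigma,\Lambda^2\}$ or $c\sqrt n\,\Lambda/\log n$ in Design I, II or III, respectively. An algorithm making $N\le BK_0/2$ ideal queries queries a point of $X_B$ with probability at most $1/5$.*

The next lemma builds the randomness of $\pi_x$ into the objective, leaving $\zeta$ as the only oracle noise.

**Lemma 5.** *Fix $N$ and $0<\gamma\le\delta_0$. For each choice of codewords there is a random $C^\infty$ function $\tilde F$ with bounded Hessian and the following properties.*

*(a) $|\tilde F-\bar F|\le1$. For each $x$, some $x'\in\mathbb B_\gamma(x)$ satisfies $\operatorname{dist}(\nabla\tilde F(x),\operatorname{conv}E(x'))\le\gamma$.*

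*(b) Every $N$-query algorithm for the oracle $\nabla\tilde F+\zeta$ can be simulated with $N$ ideal queries, up to total variation distance $1/20$ in its output. The simulator does not depend on the codewords.*

## B PROOFS IN SECTION 3

### B.1 Proof of Theorem 1

Applying Lemma 1 to indicators of null sets shows that every $s_t$ has a density. Thus Lemma 2 applies along the run, and $g(w_t)=\nabla f(w_t)$ almost surely.

**Number of resets.** Let $q_0$ be the density of $s_0$, and let $q$ be any positive probability density. Iterating Lemma 1 gives

$$\mathbb E\big[e^{\sum_tW_t}q(s_T)/q_0(s_0)\big]\le(1+1/T)^T\le e.$$

By Jensen's inequality, $\mathbb E\sum_tW_t\le1+\mathbb E\log q_0(s_0)-\mathbb E\log q(s_T)$.

Moves occur only when $\|m_t\|\le4\sqrt D$, so $\mathbb E\|w_T\|^2\le49\eta^2DT^2$. Put $\Sigma=49DT^2/d$ and take $q$ to be the density of $\mathcal N(0,\eta^2\Sigma I)\otimes\mathcal N(0,2I)$. Since $\log(2\Sigma)\le2L$,

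$$\mathbb E\sum_tW_t\le1+dL+\tfrac14\mathbb E\|m_T\|^2.$$

We also have

$$\mathbb E\tilde H(s_0)\le\tfrac\beta\eta f(0)+d,\qquad\tilde H(s_T)-\tfrac14\|m_T\|^2\ge\tfrac\beta\eta\inf f-1.$$

Summing Lemma 2 over $t$ therefore yields

$$3D\,\mathbb E\mathcal R\le\frac{\beta\Delta}{\eta}+T\beta^2\sigma^2+dL+d+3,$$

which implies (3).

**Stationarity.** Except with probability $(K+1)(\mathbb E\mathcal R+1)/T$, we have $S+K<T$ and none of the steps $S,\dots,S+K$ is a reset.

Implement the coins by independent uniform variables $\xi_t$, with small values giving kicks. A step with $\xi_t\le1/4$ is then a kick unless it is a reset. The following sums run over $S\le t<S+K$, extending the run if necessary. By Chebyshev's inequality, except with probability $33/K$,

$$\sum\theta_t\le2K,\qquad\sum\theta_t\mathbf 1\{\xi_t\le\tfrac14\}\ge K/8.$$

The sum $\sum_{\text{kicks}}\theta_t(\hat g(w_t;z_t')-g(w_t))$ is a martingale sum with second moment at most $2K\sigma^2$. Its norm exceeds $10\sigma\sqrt K$ with probability at most $0.02$.

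Outside these exceptional events, all iterates of the window lie within $8\eta K\sqrt D$ of $w_S$. Moreover,

$$\Big\|\sum_{\text{kicks}}\theta_t\nabla f(w_t)\Big\|\le\frac{\|m_{S+K}-m_S\|}{\beta}+10\sigma\sqrt K\le\frac{8\sqrt D}{\beta}+10\sigma\sqrt K.$$

Dividing by $\sum_{\text{kicks}}\theta_t\ge K/8$ finishes the proof. ∎

### B.2 Proof of Corollary 1

The choice of $K$ gives $K\ge1000$ and the required bound on $\beta$. The radius in Theorem 1 is $\delta$, and the norm bound is at most $\epsilon/2+\epsilon/5$. By (3),

$$\frac{(K+1)(\mathbb E\mathcal R+1)}T\le\frac{2K}T\Big(\frac{342\Delta}{\delta\epsilon}+L+1\Big)+\frac{2\cdot128^2\sigma^2}{3\epsilon^2K}\le0.1+0.07.$$

The success probability is at least $0.77$. ∎

### B.3 Proof of Theorem 2

**Stationary points lie in $X_B$.** Let $x\notin X_B$. If $\mathbb B_{2\delta_0}(x)$ meets no $U_k$, take the direction $(u,0)$ from Lemma 3(e). If it meets some $U_k$, it meets no other $U_l$ by Lemma 3(d). In that case take the normalization of $(u_k,1)$, and use Lemma 3(d) and (5).

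In both cases, one unit vector has inner product at most $-c$ with every element of every $E(x')$ with $x'\in\mathbb B_{2\delta_0}(x)$. Choose $\gamma$ small in Lemma 5. Then, for an absolute constant $c_1>0$,

$$\operatorname{dist}(0,\partial_{\delta_0}\tilde F(x))>c_1\qquad\text{for all }x\notin X_B.$$

Treat an algorithm's output as its last query. By Lemmas 4 and 5, an algorithm making at most $BK_0/2-1$ calls to $\nabla\tilde F+\zeta$ returns a $(\delta_0,c_1)$-Goldstein stationary point with probability at most $1/4$.

**Rescaling.** With suitably small constants, choose

$$\Lambda=\frac{cG}\epsilon,\qquad B=\Big\lfloor\frac{c\Delta}{\delta\epsilon}\Big\rfloor,\qquad n=\min\{d-2,\lfloor c\Lambda^2\rfloor\},\qquad\varsigma=\frac{c\sigma}{\epsilon\sqrt{\log(G/\epsilon)}}.$$

The hypotheses of the theorem imply the restrictions of Appendix A.2. Define

$$f(w)=\frac{\epsilon\delta}{c_1\delta_0}\tilde F(\delta_0w/\delta),$$

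ignoring unused coordinates. This function is $G/2$-Lipschitz. Since $\tilde F(0)-\inf\tilde F\le3MB+3$, its initial gap is at most $\Delta$.

Use the additive noise $\epsilon\zeta/c_1$, replaced by zero whenever its norm exceeds $\sigma/2$. By symmetry it has mean zero, so Assumptions 2 and 3 hold. There are at most $\Lambda^3$ calls, and Gaussian concentration bounds the probability of any replacement by $1/20$.

The average success probability over these instances is thus at most $3/10$, so some fixed instance defeats the algorithm. It remains to choose the design with the largest $K_0$. If Design II is unavailable, then $\varsigma<C$ and $\min\{n\varsigma,\Lambda^2\}\le C\sqrt n\,\Lambda$, so Design III covers that term. In all cases the largest $K_0$ is at least $c\min\{G^2/\epsilon^2,\Psi\}/\log(G/\epsilon)$. ∎

## C PROOFS OF TECHNICAL LEMMAS

### C.1 Proof of Lemma 1

For moves, and for kicks with $z'$ fixed, the maps $s\mapsto s(u)$ form a group of shears. They preserve Lebesgue measure by Fubini's theorem. Dropping the restriction on $\|m\|$, moves contribute at most

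$$\frac12\int\!\!\int_0^\infty(1+\alpha(s))\,e^{-\int_0^\theta(1+\alpha(s(u)))du}\,q(s(\theta))\,d\theta\,ds.$$

Change variables to the endpoint and write $\lambda_s(u)=1+\alpha(s(-u))\in[\frac12,\frac32]$. The expression becomes

$$\frac12\int q(s)\int_0^\infty\lambda_s(\theta)e^{-\int_0^\theta\lambda_s(u)du}\,d\theta\,ds=\frac12\int q.$$

The same calculation with $1-\alpha$ bounds the contribution of kicks by $\frac12\int q$. Resets contribute at most

$$\frac1T\iiint\varphi_2(m)q(w,m')\,dm\,dm'\,dw=\frac1T\int q.\qquad∎$$

### C.2 Proof of Lemma 2

**Resets.** By oddness, $\mathbb E_sr(s')=0$. Also $|r(s)|\le\|m\|^2/32$ when $\|m\|^2>16D$. The expectation in the lemma is therefore

$$-\tfrac14\|m\|^2+\tfrac d2\log2+\log T-r(s)\le-\tfrac72D+\tfrac12D=-3D.$$

**Moves and kicks.** For almost every $s$, we have $g=\nabla f$ almost everywhere along the line of the move. Hence $dH/du=-a$ along a move. Along a kick,

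$$\frac{dH}{du}=a(s(u))+\beta\big\langle\hat g(w;z')-g(w),\ m+u\beta\hat g(w;z')\big\rangle.$$

The integral of the last term over $[0,\theta]$ has expectation at most $\beta^2\sigma^2$. Apart from that term, $H(s')-H(s)-W$ equals $-\int_0^\theta r$ for a move and $+\int_0^\theta r$ for a kick.

Because $\theta$ is exponential, $\mathbb E\int_0^\theta r(s(u))\,du=\mathbb E\,r(s(\theta))$. Adding $r(s')-r(s)$ gives

$$\mathbb E_s[\tilde H(s')-\tilde H(s)-W]\le\beta^2\sigma^2+(1-\alpha(s))\,\mathbb E_s[r(s')\mid\text{kick}]-r(s).\tag{6}$$

Write $r=r^+-r^-$, where $r^\pm=\mathbb E_Z\operatorname{sp}(\pm\hat a)$. The function $\log\operatorname{sp}$ is $L$-Lipschitz, and a kick changes $\hat a$ by at most $\theta\beta^2G^2\le\theta/(8L)$. Thus a kick multiplies each of $r^\pm$ by a factor in $[e^{-\theta/8},e^{\theta/8}]$. The last two terms of (6) sum to at most

$$r^+\big[\tfrac87(1-\alpha)-1\big]+r^-\big[1-\tfrac89(1-\alpha)\big].\tag{7}$$

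Both brackets are at most $1$.

Let $Y=\|\hat g(w;Z)-g(w)\|/\sigma$, with $Y=0$ if $\sigma=0$. Then $|\hat a-a|\le Y/(10\sqrt L)$ and $\mathbb Ee^{Y^2}\le e$.

If $a\ge\frac14$, then $\alpha\ge\phi(\frac14)-\frac1{10}\ge\frac18$, so the first bracket is nonpositive. If $a<\frac14$, then

$$r^+\le\frac{e^{-L/4}}L\,\mathbb Ee^{\sqrt LY/10}\le\frac eL\,e^{-L/4+L/400}\le\frac1{2T}.$$

In either case the first summand of (7) is at most $1/(2T)$. The same holds for the second: $a\le-\frac14$ gives $\alpha\le-\frac18$, and $a>-\frac14$ gives $r^-\le1/(2T)$. ∎

### C.3 Proof of Lemma 3

The global bounds follow from the definitions. The local coordinate maps and their inverses have absolute Lipschitz constants. We drop the index $k$ when it is clear.

The first two terms of (4) give $\psi_k\ge\frac14\max\{|\tau-M|,\|q-\tau v_k\|\}$. Therefore, for $0\le k\le B$,

$$\psi_k(x)\ge c\|x-p_{k+1}\|,\qquad\psi_k\le C\delta_0\ \text{ near }p_{k+1}.\tag{8}$$

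**Part (a).** If $\|q\|>4\tau+8$, considering the two signs of $\tau$ gives $\omega-2\ge c(1+|\tau|+\|q\|)$. This persists near $x$ with a smaller $c$. On the other hand, $\psi_0+3Mk\le C(B+|\tau|+\|q\|)$. Since $B\le c\Lambda$, we get $\psi_k-3Mk>\psi_0$ near $x$.

**Part (b).** On $\{\omega\ge0\}$ the third term of (4) exceeds the first two. For $\tau\ge0$ this follows from $4\|q\|\ge12\tau$, and for $\tau<0$ it is immediate. The last two terms do not involve $v_k$. The third term also gives

$$\psi_k(x)\ge M+c\|x-p_k\|\ \text{ if }\omega_k(x)\ge0,\qquad\psi_k\le M+C\delta_0\ \text{ near }p_k.\tag{9}$$

**Part (c).** Distinct codewords are more than $1.4$ apart, so at most one satisfies $\|q_k-\tau_kv_k\|\le\frac23\tau_k$ with $\tau_k>0$.

Next, $q_{k+1}$ is a fixed vector minus $(M+100\tau_{k+1})v_k$. If two codewords put $x$ in $V_{k+1}$, then $\tau_{k+1}\ge-2$ and $1.4(M+100\tau_{k+1})\le8\tau_{k+1}+16$. This is impossible.

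**Only consecutive valleys meet.** Suppose $x\in V_k\cap V_l$ with $k<l$. Then $\tau_k=\tau_l+M(l-k)$ with $\tau_l\ge-2$, and

$$q_k=q_l+100\tau_lv_{l-1}+M\sum_{i=k}^{l-1}(100v_{i-1}+v_i)-100\tau_kv_{k-1}.$$

The coefficient of $v_{k-1}$ is $100(M-\tau_k)$. The other coefficients have absolute values summing to at most $101(\tau_k+4)$. Taking the inner product with $v_{k-1}$ gives

$$100(\tau_k-M)\le\|q_k\|+\|q_l\|+\tau_k+4\le9\tau_k+20.$$

Hence

$$l=k+1\quad\text{and}\quad\tau_l\le M/5.\tag{10}$$

**Earlier pieces are inactive on $\{\omega_k\le2\}$.** This set lies in $V_k$, and on it

$$\psi_k\le5|\tau_k|+M+10<\psi_0+3M.$$

So piece $k$ lies strictly below piece $0$. By the proof of (a), it also lies below each piece $l$ with $x\notin V_l$. If $x\in V_l$ with $l<k$, then (10) gives $\psi_k\le2M+10<3M$, and piece $k$ again lies below piece $l$.

**Part (d).** A point of $U_k$ belongs to no $V_l$ with $l>k$, by (10) and the definition of $X_k$. Hence only piece $k$ is active near it.

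The fourth term of (4) is negative there. The second term can be maximal only where $\|q-\tau v_k\|\le(\tau-M)/2$, and every point near this set lies in $X_k$. This leaves the first and third terms. Both are $C$-Lipschitz, and along $u_k$ they decrease at rates at least $\frac14$ and $5$, respectively.

**Part (e).** Let $k\le B$ be the largest index with $x\in V_k$, or $0$ if there is none. By (a) and (10), only pieces $0$, $k-1$ and $k$ can be active near $x$. For $x'$ near $x$ and any point $p$, convexity gives

$$\langle\nabla\psi_l(x'),p-x\rangle\le\psi_l(p+x'-x)-\psi_l(x').\tag{11}$$

It suffices to find $p\ne x$ that makes the right side at most $-c\|x-p\|$ for every piece active at $x'$.

If $k=0$ or $\omega_k(x)\le1$, only piece $k$ is active. Take $p=p_{k+1}$. Since $x\notin V_{k+1}$, we have $\|x-p\|\ge c$, and (8) applies for small $\delta_0$.

Otherwise take $p=p_k$, so again $\|x-p\|\ge c$. Piece $k$ is handled by (9), and piece $k-1$ by (8). Suppose that $k\ge2$ and piece $0$ is active at some $x'$ near $x$. Then $\omega_{k-1}(x')>2$, and therefore

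$$1<\omega_{k-1}(x)\le-2M+207|\tau_k|+8.$$

This forces $\tau_k\ge9$. Consequently,

$$\psi_0(x)-\psi_0(p_k)\ge100\tau_k-\|q_k\|\ge90\tau_k\ge c\|x-p_k\|.$$

Since $\psi_0$ is $C$-Lipschitz, this handles piece $0$ in (11). ∎

### C.4 Proof of Lemma 4

We use the standard consequence of data processing

$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal E))}.\tag{12}$$

Let $\mathcal E_k$ be the event that some query lies in $\bigcup_{l\ge k}X_l$, and that the first such query is preceded by at most $K_0$ queries in $U_k$. We show that $\mathbb P(\mathcal E_k)\le1/10$.

This suffices. The sets $U_k$ are disjoint by Lemma 3(d). If the algorithm reaches $X_B$ within $BK_0/2$ queries, then at least $B/2$ of the events $\mathcal E_k$ occur. By Markov's inequality, this has probability at most $1/5$.

**Removing later valleys.** Delete the pieces and masked sets of index greater than $k$. By Lemma 3(a), this does not change the run before its first query in $\bigcup_{l\ge k}X_l$, so it preserves $\mathbb P(\mathcal E_k)$.

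The modified run is independent of $v_l$ for $l>k$. By Lemma 3(c), it queries $\bigcup_{l>k}X_l$ with probability at most $2NB/J\le1/20$.

**A reference oracle.** Fix $v_0,\dots,v_{k-1}$. Outside the cone $\{\omega_k\le1\}$, the modified oracle does not depend on $v_k$, by Lemma 3(b). We define a reference oracle that agrees with it outside the cone and is independent of $v_k$ inside.

Include in the transcript the label of each vector drawn from $\pi_x$. Each query in $U_k$, whether first or repeated, then adds at most $\iota$ to the KL divergence from the reference, with $\iota$ as follows.

*Design I.* The reference answer is $\zeta$, so $\iota=Cn/\varsigma^2$.

*Design II.* Give probability $\varpi$ to each label $(i,\pm)$, probability $1/\Lambda$ to $*$, and the remainder to $\circ$. The $\chi^2$ divergence of the label is at most

$$\frac{\|g\|^2}{A^2\varpi}+\frac C\Lambda+C\Big(\frac{\|g\|_1}A+\frac C\Lambda\Big)^2\le C\Big(\frac n{A^2}+\frac1\Lambda\Big).$$

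In the reference vectors, replace $v_k$ by zero. This shifts only the last coordinate, by at most $A/\sqrt n$, and costs at most $A^2/(2n\varsigma^2)$ per query. Since $A^2\le n\varsigma$ and $\varsigma\le\Lambda$, we may take $\iota=Cn/A^2$.

*Design III.* Include $u_{k,i}$ in the label $(i,\pm)$. It has at most two possible values. The label now determines the vector, and there are at most $4n+5$ labels other than $\circ$. Their total probability is at most $p=C\sqrt n/\Lambda\le\frac12$. Let the reference spread mass $p$ uniformly over them. The divergence is at most

$$p\log(4n+5)-\log(1-p)\le\iota:=C\sqrt n\log n/\Lambda.$$

**Conclusion.** Stop the run, without answering, at the first query that lies in $X_k$, exceeds a budget of $K_0$ queries in the cone, or is the $N$th query. By the chain rule, the joint laws of $v_k$ and the stopped transcript have divergence at most $K_0\iota$.

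Under the reference oracle, the run stops in $X_k$ with probability at most $2N/J\le J^{-1/2}$, by Lemma 3(c). In each design, $K_0\iota$ is a small constant times $n$, while $\log J\ge cn$. So (12) bounds the true probability by $1/20$, and $\mathbb P(\mathcal E_k)\le1/10$. ∎

### C.5 Proof of Lemma 5

We first realize a prescribed law as the law of a gradient.

**Lemma 6.** *Let $\pi$ be a law on a finite set $E\subset\mathbb R^{n+2}$ with mean $g$, and let $\kappa>0$. There is a random $\Xi\in C_c^\infty((0,1)^{n+2})$, with a deterministic bound on its $C^2$ norm, such that:*

*(a) $\operatorname{dist}(g+\nabla\Xi,\operatorname{conv}E)\le\kappa$ everywhere.*

*(b) For each $\xi\in[\kappa,1-\kappa]^{n+2}$, the law of $g+\nabla\Xi(\xi)$ is within $\kappa$ of $\pi$ in total variation.*

*Proof.* We first build a deterministic $\Xi_0\in C_c^\infty((0,1)^{n+2})$ that satisfies (a) with arbitrarily small error. We also require that, for each $h\in E$, the equality $g+\nabla\Xi_0=h$ hold on an open set of measure arbitrarily close to $\pi(h)$.

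For two atoms $h_1,h_2$ with weights $\lambda,1-\lambda$, let $\Gamma$ be a slightly mollified periodic sawtooth with slopes $1-\lambda$ and $-\lambda$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on nearly the whole cube. Then

$$\Xi_0(\xi)=j^{-1}\chi(\xi)\,\Gamma(j\langle h_1-h_2,\xi\rangle)$$

works for large $j$.

For more atoms, merge two into their barycenter and use induction. Fill nearly all of the open set assigned to the barycenter with finitely many disjoint cubes. In each cube, add a rescaled copy of the two-atom construction.

Finally, extend $\Xi_0$ periodically and draw $\xi_0$ uniformly from the unit cube. Put $\Xi(\xi)=j^{-1}\chi(\xi)\Xi_0(j\xi+\xi_0)$, where $\chi=1$ on $[\kappa,1-\kappa]^{n+2}$ and $j$ is large. ∎

**Construction of $\tilde F$.** Fix a small $\kappa<\gamma/3$. Over all choices of codewords, only finitely many non-singleton sets $E(x)$ occur. Round each law on these sets to a finite net, changing the law and its mean by at most $\kappa$. The corresponding functions from Lemma 6 have a common $C^2$ bound $M_\kappa\ge1$. For point masses, use $\Xi=0$.

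Choose $\kappa_1\le\kappa/M_\kappa$ so small that $\kappa_1\sqrt{n+2}\le\kappa$ and $\nabla\bar F$ varies by at most $\kappa$ on every cube of side $\kappa_1$, for all choices of codewords. Draw $j$ uniformly from $\{1,\dots,\lceil1/\kappa\rceil\}$. Partition space into cubes of side $\varrho=\kappa_1^j$, using a uniformly random shift.

For each cube $Q$ with lower corner $x_Q$, independently draw $\Xi_Q$ for the rounded version of $\pi_{x_Q}$. Define

$$\tilde F(x)=\bar F(x)+\varrho\,\Xi_Q\big((x-x_Q)/\varrho\big)\qquad\text{for }x\in Q.$$

This function is smooth, has bounded Hessian, and satisfies (a) with $x'=x_Q$.

**Simulation.** The simulator draws the grid itself and answers a query in $Q$ by calling the ideal oracle at $x_Q$. Call a run *bad* if a query lies within $\kappa\varrho$ of a cube boundary, or if two queries have distance in $(\kappa_1\varrho,\sqrt{n+2}\,\varrho]$.

Until the run becomes bad, Lemma 6(b) lets us couple $\Xi_Q$ with the ideal vector at the first visit to $Q$. With probability at least $1-2\kappa$, that vector is within $3\kappa$ of $\nabla\tilde F$ at every query in $Q$. Each pair of Gaussian answers can then be coupled to agree, except with probability $3\kappa\sqrt{n+1}/\varsigma$. The total probability of a coupling failure tends to zero with $\kappa$.

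It remains to bound the probability that the simulated run is bad. Suppose the algorithm instead received pure noise $\zeta$. Its queries would then be independent of the grid. Each pairwise distance is bad for at most two values of $j$, so the run would be bad with probability at most $2(n+2)N\kappa+2N^2\kappa$.

The KL divergence of the simulated run from this pure-noise run, jointly with the grid, is at most $CN\Lambda^2n/\varsigma^2$. This bound does not depend on $\kappa$. By (12), the probability of a bad simulated run also tends to zero with $\kappa$. A sufficiently small $\kappa$ proves (b). ∎
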